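# Doubly Logarithmic Precision for Delta-Rule Layers with Quantized Keys and Bounded States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chunkwise kernels for delta-rule linear attention invert one $n\times n$ triangular matrix per chunk. Recent work bounds the rounding error of a single inversion and performs it with about $2\log_2 n$ matrix products. We study the error of the whole layer over $L$ tokens. We assume that queries, keys and values have $b$ fractional bits, that the exact states stay bounded, and that the gate coefficients within a chunk are available exactly. We assume neither decay nor a statistical model.

For DeltaNet, Gated DeltaNet and Kimi Delta Attention, we give a fixed-point algorithm with stochastic rounding whose mean-square error is bounded independently of $L$. With $\log_2\log_2(L/\delta)+O(b+\log(n/\epsilon))$ bits per state entry, all of its outputs are $\epsilon$-accurate with probability $1-\delta$. In contrast, every deterministic streaming algorithm needs $(\frac12-o(1))\log_2 L$ bits per entry when $\log n\ll\log L\ll n$. Every randomized one needs $(\frac12-o(1))\log_2\log_2L$ bits when $\log n\ll\log\log L\ll n$. Both constants are attained for ungated layers with learning rates at least $1/2$. We also show that $N$ triangular inversions take at most $3N+2\log_2n$ matrix products. With scalar gates, the whole layer then costs an amortized eleven products per chunk.

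## 1 Introduction

A delta-rule layer keeps a state matrix and corrects it once per token. Given queries $q_\tau$, keys $k_\tau$ and values $v_\tau$ in $\mathbb R^n$, it starts from $S_0=0$ and computes
$$
S_\tau=(I-\beta_\tau k_\tau k_\tau^\top)D_\tau S_{\tau-1}+\beta_\tau k_\tau v_\tau^\top,\qquad o_\tau=S_\tau^\top q_\tau,\qquad \tau=1,\dots,L. \tag{1}
$$
Here $\beta_\tau\in[0,1]$ is a learning rate, and the gate $D_\tau$ is diagonal with entries in $[0,1]$. The gate is the identity in DeltaNet [1, 2], a multiple of the identity in Gated DeltaNet [3], and a general diagonal matrix in Kimi Delta Attention [4].

On an accelerator, (1) is evaluated in chunks. Each chunk requires a few matrix products and the inverse of a unit lower triangular matrix. We take the chunk length, the head dimension and the size of the matrix unit to be the same power of two, $n\ge2$. We assume that $n$ divides $L$, and $\log$ denotes the logarithm to base two.

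**Table 1.** The part of the precision that grows with $L$, when all outputs must be accurate. The ranges of $L$ for the lower bounds are given in Corollary 4.1.

| Algorithms | Upper bound, any gates | Upper bound, no gates and $\beta_\tau\ge\frac12$ | Lower bound |
|---|---|---|---|
| Deterministic | $\log L$ (summing chunk errors) | $\frac12\log L$ | $(\frac12-o(1))\log L$ |
| Randomized | $\log\log L$ | $\frac12\log\log L$ | $(\frac12-o(1))\log\log L$ |

### 1.1 Motivation and Contributions

Sobczyk et al. [5] observed that the triangular inverse can take a large share of the running time of such a layer, and that its errors can destroy the accuracy of a model. They proved that the entries of the inverse are bounded by one. They deduced that $\log(1/\epsilon)+O(\log n)$ bits suffice for one inversion. Their fastest methods use about $2\log n$ matrix products, and they assess end-to-end accuracy by experiment.

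This leaves open what happens over a long context. The transitions in (1) need not contract, so an error can survive indefinitely. Summing the errors of the chunks costs $\log L$ additional bits. The usual square-root gain from stochastic rounding [6] only halves that number. We show that an exponentially smaller number suffices, and that no deterministic streaming method can achieve it.

The results concern the following inputs.

**Definition 1.1.** An input is *admissible* if, for every $\tau$:

- the entries of $q_\tau,k_\tau,v_\tau$ are multiples of $2^{-b}$;
- $\|q_\tau\|_2\le1$, $\|k_\tau\|_2\le1$ and $\|v_\tau\|_\infty\le1$;
- the entries of the exact state $S_\tau$ lie in $[-1,1]$.

It is *plain* if, in addition, $D_\tau=I$ and $\beta_\tau\ge1/2$ for every $\tau$.

Any other known bound on the values and states reduces to this one by scaling. Errors are always measured against (1) evaluated exactly on the same stored input. Our contributions are as follows.

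**Stability over long sequences (Theorem 3.2).** In the arithmetic model of Section 2.1, a chunkwise algorithm with $t$ fractional bits has mean-square error $n^{O(1)}2^{-t}$ at every position. Making all positions accurate at once costs $\log\log L$ further bits. These bounds include the stored state, so no accumulator of $\log L$ bits is needed.

**Lower bounds (Theorem 4.1).** The lower bounds of Table 1 hold for all streaming algorithms, whatever their number format or arithmetic. At $L=n^42^n$, for example, deterministic algorithms need $\Omega(n)$ bits per state entry. Stochastic rounding needs $O(\log n)$.

**Matrix products (Theorem 3.1).** The unrolled recursion of [5] spends two full products on every level, even when the blocks are tiny. We let different chunks share these products. The amortized cost of an inverse falls from $2\log n$ products to fewer than three.

The delta rule is the least-mean-squares filter of signal processing. Its classical roundoff analysis uses a statistical model of the input [7], and its parameters can drift when the input does not excite every direction [8]. Wang and Mahoney [9] derive scaling laws for stochastic gradient descent with stochastic rounding, also in a statistical setting. Tumma et al. [10] study the quantization of linear recurrences. Our bounds hold for every admissible sequence. The gap between $\log L$ and $\log\log L$ resembles the one for approximate counting [11, 12, 13].

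Apart from Proposition 3.1 and the product counts, the results are asymptotic. We have not optimized the powers of $n$, and we report no experiments.

## 2 Preliminaries

### 2.1 Arithmetic model

Fix an integer $t\ge b$ and put $h=2^{-t}$. *Stochastic rounding* replaces $x$ by one of its two neighbours in $h\mathbb Z$, with the probabilities that preserve the mean. It satisfies
$$
\mathbb E\,\mathrm{sr}(x)=x,\qquad |\mathrm{sr}(x)-x|\le h,\qquad \operatorname{Var}\mathrm{sr}(x)\le h|x|. \tag{2}
$$
Indeed, the variance is $\theta(h-\theta)$, where $\theta\le|x|$ is the distance from $x$ to the neighbour closer to zero. Matrices are rounded entrywise, with fresh randomness for each entry.

We count calls to a matrix unit of fixed size, as in [5, 14]. The unit multiplies two $n\times n$ matrices with entries in $h\mathbb Z$. Like an integer unit, it returns the exact product, which has $2t$ fractional bits. A vector unit copies, adds and rounds entries. Our algorithms use $O(n^2)$ such operations per product.

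The vector unit can also form $\mathrm{sr}(\lambda x)$, where $x$ is a stored number and $\lambda\in[0,1]$ is determined by the gates and learning rates of the current chunk. We treat these coefficients as exact. This assumption involves one chunk at a time and does not depend on $L$.

Unmarked norms are Euclidean or spectral, and $\|\cdot\|_{\max}$ is the largest absolute entry. The notation $n^{O(1)}$ hides an absolute exponent.

We use two standard inequalities for a sum $Z$ of martingale differences. Suppose the differences are bounded by $R$ and their conditional variances always sum to at most $v$. Freedman's inequality [15] then gives
$$
\Pr(|Z|\ge x)\le2\exp\!\Big(-\frac{x^2}{2v+2Rx/3}\Big). \tag{3}
$$
If the differences are bounded by constants $c_i$, the Azuma–Hoeffding inequality gives the bound $2\exp(-x^2/(2\sum c_i^2))$.

### 2.2 The chunkwise form and its triangular matrix

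Number the tokens of a chunk $1,\dots,n$. Let $Q,K,V$ have the queries, keys and values as rows. Put
$$
B=\operatorname{diag}(\beta_1,\dots,\beta_n),\qquad D_{j,i}=D_iD_{i-1}\cdots D_{j+1},\qquad G=I-D_{0,n},
$$
with $D_{i,i}=I$. We also need the following matrices.

- $A$ is unit lower triangular, with $A_{ij}=\beta_jk_i^\top D_{j,i}k_j$ for $i>j$.
- $H$ is lower triangular, with $H_{ij}=q_i^\top D_{j,i}k_j$ for $i\ge j$.
- $\bar K$ and $\bar Q$ have rows $k_i^\top D_{0,i}$ and $q_i^\top D_{0,i}$.
- $W$ has rows $w_j^\top$, where $w_j=G^{+}(I-D_{j,n})k_j$ and $G^+$ is the pseudoinverse.

Since $0\preceq I-D_{j,n}\preceq G$, each entry of $W$ is the corresponding entry of $K$ times a coefficient in $[0,1]$. From the incoming state $S$, the outputs $O$ and the outgoing state $S'$ are given by
$$
U=BA^{-1}(V-\bar KS),\qquad O=\bar QS+HU,\qquad S'=S+K^\top U-G(S+W^\top U). \tag{4}
$$

This is the chunkwise form of [2, 3, 4] with two rearrangements. The learning rates are applied after the inverse, and the gates' correction to the state is collected behind the factor $G$. Both matter for rounding. Appendix A derives (4) and verifies the bound of [5] in this normalization:
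$$
\|A\|_{\max}\le1,\qquad \|A^{-1}\|_{\max}\le1. \tag{5}
$$

### 2.3 Contraction within a chunk

The map $S\mapsto S'$ is affine. Its linear part is left multiplication by
$$
P=(I-\beta_nk_nk_n^\top)D_n\cdots(I-\beta_1k_1k_1^\top)D_1 .
$$
We have $\|P\|\le1$, and equality is possible. The next lemma identifies the directions in which $P$ does contract. Estimates of this kind are classical for product iterative methods [16].

**Lemma 2.1.** *Let $0\preceq M_i\preceq I$ be symmetric and let $P=(I-M_m)\cdots(I-M_1)$. Then*
$$
\sum_i M_i\preceq m^2(I-P^\top P)\qquad\text{and}\qquad \sum_i M_i\preceq m^2(I-PP^\top).
$$

*Proof.* Fix $y_0$, and put $y_i=(I-M_i)y_{i-1}$ and $a_i=\|M_i^{1/2}y_{i-1}\|$. Since $(I-M_i)^2\preceq I-M_i$, we have $\sum a_i^2\le\|y_0\|^2-\|Py_0\|^2$. Also $\|y_i-y_{i-1}\|\le a_i$, so
$$
\|M_i^{1/2}y_0\|^2\le(a_1+\dots+a_i)^2\le m\sum_j a_j^2 .
$$
Summing over $i$ proves the first claim. Reversing the order of the factors proves the second. ∎

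A chunk has $2n$ factors, and $G\preceq\sum_i(I-D_i)$. Therefore
$$
K^\top BK+G\preceq4n^2(I-PP^\top). \tag{6}
$$

## 3 Analysis of methods

We arrange the computation so that rounding adds noise only in directions that the same step contracts, and only in proportion to that contraction. We first show this for one token at a time. We then give an inversion method and a chunkwise algorithm that preserve the property.

### 3.1 Recurrent evaluation with rounded increments

**Algorithm 1 (one token).**

1. $S\gets S-\mathrm{sr}\big((I-D)S\big)$.
2. $S\gets S+k\cdot\mathrm{sr}\big(\beta(v^\top-k^\top S)\big)$.
3. Output $S^\top q$.

The state itself is never rounded. Because the keys are quantized, it stays on the grid $2^{-b}h\mathbb Z$. The error made in line 2 is therefore exactly parallel to $k$.

**Proposition 3.1.** *Let $t\ge2$. Suppose the input is admissible and every column of every exact state has Euclidean norm at most one. Then every output entry of Algorithm 1 has mean-square error at most $3\cdot2^{-t}$, for all $n$ and $L$.*

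*Proof.* Let $\eta$ be the error in one column. We show that each line preserves $\mathbb E\,\eta\eta^\top\preceq3hI$. Under this hypothesis the computed column $s$ satisfies $\mathbb E|y^\top s|\le1+\sqrt{3h}\le2$ whenever $\|y\|\le1$.

Each line replaces $\eta$ by $(I-M)\eta+\xi$, where $M=I-D$ or $M=\beta kk^\top$, and $\xi$ has conditional mean zero. By (2), $\mathbb E\,\xi\xi^\top\preceq3hM$. The new second moment is at most $3h\big((I-M)^2+M\big)\preceq3hI$. The claim follows from $\|q\|\le1$. ∎

### 3.2 Packed Bunch–Hopcroft inversion (PBH)

The recursion of Bunch and Hopcroft [17] splits the indices into a binary tree of intervals. At a node, let $X_1,X_2$ be the computed inverses for the two halves and let $\hat A_{21}$ be the off-diagonal block of the input. The remaining block of the inverse is computed by
$$
Y=\mathrm{sr}(\hat A_{21}X_1),\qquad X_{21}=\mathrm{sr}(-X_2Y). \tag{7}
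$$

As noted in [5], the lower levels leave most of the matrix unit unused. Placing small products along the diagonal still costs one call per level. The next lemma uses off-diagonal positions as well. That a large matrix product contains many independent small ones is known from algebraic complexity [18], and the index pattern below is that of a Monarch factorization [19].

**Lemma 3.1.** *One $n\times n$ product can evaluate $2^{j+\lfloor j/2\rfloor}$ independent products of size $n/2^j$. This requires only copying entries and inserting zeros.*

*Proof.* Let $j$ be even and $p=2^{j/2}$. Label the $p^3$ products $F_{xyz}F'_{xyz}$, with $x,y,z\in\{1,\dots,p\}$. Index block rows and block columns by pairs. Place $F_{xyz}$ at position $((y,z),(x,z))$ of the left operand and $F'_{xyz}$ at position $((x,z),(x,y))$ of the right operand. Set all other blocks to zero.

In block $((y,z),(x,y))$ of the product, the inner index $(x',z')$ contributes only if $z'=z$ and $x'=x$. This block is therefore $F_{xyz}F'_{xyz}$.

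For odd $j$, apply this construction with $p=2^{(j-1)/2}$ in each of two diagonal blocks of size $n/2$. ∎

**Algorithm 2 (PBH, for a batch of $N$ unit lower triangular matrices).**

1. Set the inverse at every leaf to $1$.
2. For $j=\log n,\dots,1$, consider all nodes in the batch whose halves have size $n/2^j$. Using Lemma 3.1, compute all their matrices $Y$, and then all their blocks $X_{21}$, as in (7).

**Theorem 3.1.** *PBH uses at most $3N+2\log n$ matrix products, and without rounding it returns the exact inverses. Conversely, consider any program of fixed affine operations and $n\times n$ products that exactly inverts $N$ arbitrary unit lower triangular matrices. Its number of products is at least*
$$
\max\Big\{\frac{(n-1)(n-2)}{2n^2}\,N,\ \log(n-1)\Big\}.
$$

*Proof.* Exactness is the block inversion formula. Level $j$ has $2^{j-1}N$ nodes, so it takes
$$
2\big\lceil N2^{-1-\lfloor j/2\rfloor}\big\rceil\le N2^{-\lfloor j/2\rfloor}+2
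$$
products. The upper bound follows from $\sum_{j\ge1}2^{-\lfloor j/2\rfloor}=3$.

For $i\ge j+2$, entry $(i,j)$ of an inverse contains the monomial $A_{i,i-1}\cdots A_{j+1,j}$, which occurs in no other entry. These $N(n-1)(n-2)/2$ polynomials are thus linearly independent modulo affine functions. One product enlarges the span of the computed polynomials by at most $n^2$ dimensions. It also at most doubles the largest degree, which must reach $n-1$. ∎

**Complexity (PBH):** fewer than three products per matrix in a large batch, with $2\log n$ dependent rounds. For $n=128$ and $N=16$ it uses $2.75$ products per matrix, against $14$ for the unrolled recursion. This count does not charge for rearranging the operands.

Montgomery's batch inversion [20] also uses about three multiplications per inverse. However, it inverts the product of the whole batch, whose condition number can be exponential in $N$. Packing does not change the numerical result of (7).

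In floating point, the recursion was shown to be logarithmically stable in [21], and an exact error identity for blocked inversion appears in [22]. We need the following fixed-point statement. Its second part is analogous to the unbiasedness of substitution proved in [6].

**Lemma 3.2.** *Let $A$ satisfy (5) and let $6n^4h\le1$. Let $\hat A$ be unit lower triangular with $\|\hat A-A\|_{\max}\le4\sqrt n\,h$. Then the output $\hat X$ of PBH on $\hat A$ always satisfies*
$$
\|\hat X^{-1}-A\|_{\max}\le3n^2h,\qquad \|\hat X-A^{-1}\|\le6n^5h .
$$
*If $\mathbb E\hat A=A$ and the blocks $\hat A_{21}$ of distinct nodes are independent, then $\mathbb E\hat X=A^{-1}$.*

*Proof.* We prove the first bound by induction on the tree. Let $F,F'$ be the two rounding errors in (7). The off-diagonal block of the inverse of the computed matrix is
$$
-X_2^{-1}X_{21}X_1^{-1}=\hat A_{21}+FX_1^{-1}-X_2^{-1}F'X_1^{-1}.
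$$
By induction, the entries of $X_1^{-1}$ and $X_2^{-1}$ have absolute value at most $2$. These blocks have size at most $n/2$. Hence the displayed block differs from $A_{21}$ by at most $(4\sqrt n+n+n^2)h\le3n^2h$ in each entry. The diagonal blocks are unchanged, so the induction closes.

Now $\|A^{-1}\|\le n$ and $\|\hat X^{-1}-A\|\le3n^3h\le1/(2n)$. It follows that $\|\hat X\|\le2n$ and $\|\hat X-A^{-1}\|\le n\cdot3n^3h\cdot2n$.

For the last claim, $X_1$, $\hat A_{21}$ and $X_2$ are independent, and rounding preserves conditional means. Thus $\mathbb EX_{21}=-(\mathbb EX_2)A_{21}(\mathbb EX_1)$, and induction applies again. ∎

### 3.3 A stochastic chunkwise algorithm (SCW)

**Algorithm 3 (SCW, one chunk with incoming state $S$).**

1. Form $\hat A$ and $\hat H$ as described below.
2. $\hat X\gets\mathrm{PBH}(\hat A)$.
3. $\hat R\gets\mathrm{sr}\big(V-\mathrm{sr}(\bar K)\,\mathrm{sr}(S)\big)$.
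4. $\hat U\gets\mathrm{sr}\big(B(\hat X\hat R)\big)$.
5. $\hat O\gets\mathrm{sr}(\bar Q)\,\mathrm{sr}(S)+\hat H\hat U$.
6. $\hat S'\gets S+K^\top\hat U-\mathrm{sr}\big(G(S+\mathrm{sr}(W)^\top\hat U)\big)$.

The diagonal matrices $B$ and $G$ are applied by the vector unit. As in Algorithm 1, the state stays on the grid $2^{-b}h\mathbb Z$. Lines 1 and 2 do not involve $S$, so they can be executed for many chunks in one batch.

For scalar gates, line 1 computes $KK^\top$ and $QK^\top$, multiplies each required entry by its coefficient, and rounds.

For diagonal gates, line 1 uses the tree of Section 3.2. At a node whose left half ends at index $m$, it sets
$$
\hat A_{ij}=\mathrm{sr}\big(\mathrm{sr}(D_{m,i}k_i)^\top\mathrm{sr}(\beta_jD_{j,m}k_j)\big)
$$
for $j$ in the left half and $i$ in the right half. One masked product serves a whole level. The matrix $\hat H$ is formed in the same way, with one more product for its diagonal.

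In both cases the entrywise errors are at most $2\sqrt n\,h+nh^2+h\le4\sqrt n\,h$ when $h\le n^{-1/2}$. Moreover, $\hat A$ is unbiased and the blocks of distinct nodes are independent. Hence Lemma 3.2 applies.

**Complexity (SCW):** at most $11N+2\log n$ products for a batch of $N$ chunks with scalar gates. With diagonal gates, $11$ is replaced by $2\log n+10$.

**Lemma 3.3.** *There is $\Lambda=n^{O(1)}$ such that the following holds whenever $\Lambda h\le1$. Fix the incoming state and one of its columns $s$, and put $\mu=1+\|s\|$. Let $\xi$ be the error of SCW in that column of the outgoing state, relative to (4) started from the same state.*

1. *The vector $\xi$ and the error in that column of the outputs have norm at most $\Lambda h\mu$. Every number used to compute them has absolute value at most $\Lambda\mu$.*
2. *$\mathbb E\xi=0$ and $\mathbb E\,\xi\xi^\top\preceq\Lambda h\mu^2(I-PP^\top)$.*
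3. *For plain inputs, $\xi\xi^\top\preceq(\Lambda h\mu)^2(I-PP^\top)$.*

*Parts 1 and 3 hold for every outcome of the roundings, and also for round-to-nearest.*

*Proof.* See Appendix B.1. ∎

**Theorem 3.2.** *There is an absolute constant $c$ such that the following holds for every admissible input, every $t\ge b$ and all $\epsilon,\delta\in(0,1)$, in the model of Section 2.1.*

*(a) If $t\ge c\log n$ and integer parts are not truncated, every output entry of SCW has mean-square error at most $n^c2^{-t}$, whatever the value of $L$.*

*(b) If*
$$
t\ge\log\log(L/\delta)+2\log(1/\epsilon)+c\log n,
$$
*then with probability at least $1-\delta$ all output entries have error at most $\epsilon$. On this event $O(\log n)$ integer bits suffice throughout, and each state entry fits in $t+b+3$ bits.*

*(c) For plain inputs, the conclusion of (b) holds as soon as*
$$
t\ge\tfrac12\log\log(L/\delta)+\log(1/\epsilon)+c\log n .
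$$
*With round-to-nearest, it holds with certainty if $t\ge\frac12\log L+\log(1/\epsilon)+c\log n$.*

*Proof.* Fix a column. Let $\eta_j$ be its error after chunk $j$, and let $P_j,\xi_j,\mu_j$ be the quantities of Lemma 3.3 for that chunk. Then
$$
\eta_j=P_j\eta_{j-1}+\xi_j,\qquad \eta_0=0,\qquad \mu_j\le1+\sqrt n+\|\eta_{j-1}\|. \tag{8}
$$
Different chunks use independent random bits, even when they share a batch. Hence Lemma 3.3 applies conditionally on the earlier chunks.

The error of an output entry in chunk $j$ has two parts. The first is local and is at most $\Lambda h\mu_j$. The second is $y^\top\eta_{j-1}$, where $y^\top$ is the query multiplied by some of the transition factors. In particular, $y$ is deterministic and $\|y\|\le1$.

Put $\sigma^2=9n\Lambda h$. If $c$ is large enough, then $\sigma\le1$ in all three parts.

*(a)* We claim that $\mathbb E\,\eta_j\eta_j^\top\preceq\sigma^2I$ for all $j$. If this holds for $j-1$, then (8) gives $\mathbb E\mu_j^2\le(1+2\sqrt n)^2\le9n$. The cross terms vanish by part 2 of Lemma 3.3, so
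$$
\mathbb E\,\eta_j\eta_j^\top\preceq\sigma^2P_jP_j^\top+\sigma^2(I-P_jP_j^\top)=\sigma^2I .
$$
Every output entry therefore has mean-square error at most $2\sigma^2+18n\Lambda^2h^2\le4\sigma^2$.

*(b)* Let $\mathcal G_j$ be the event that $\|\eta_i\|_\infty\le1$ for all $i\le j$. On $\mathcal G_{j-1}$ we have $\mu_j\le3\sqrt n$. Define a stopped process by
$$
\tilde\xi_j=\xi_j\mathbf 1_{\mathcal G_{j-1}},\qquad \tilde\eta_j=P_j\tilde\eta_{j-1}+\tilde\xi_j,\qquad \tilde\eta_0=0 .
$$

Fix $j$ and a vector $y$ with $\|y\|\le1$. Put $y_j=y$ and $y_{i-1}=P_i^\top y_i$ for $i\le j$. These vectors are deterministic, and
$$
y^\top\tilde\eta_j=\sum_{i\le j}y_i^\top\tilde\xi_i \tag{9}
$$
is a sum of martingale differences. Each term is bounded by $3\sqrt n\Lambda h\le\sigma^2$. The conditional variance of term $i$ is at most
$$
\sigma^2y_i^\top(I-P_iP_i^\top)y_i=\sigma^2\big(\|y_i\|^2-\|y_{i-1}\|^2\big).
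$$
These bounds telescope to at most $\sigma^2$. By (3),
$$
\Pr\big(|y^\top\tilde\eta_j|\ge\epsilon/2\big)\le2\exp\big(-\epsilon^2/(10\sigma^2)\big).
$$

Apply this to the $nL$ state entries at chunk boundaries and to the $nL$ output entries. The total failure probability is at most $4nL\exp(-\epsilon^2/(10\sigma^2))$, which is at most $\delta$ for the stated $t$.

Outside the failure event, induction shows that every $\mathcal G_j$ holds and that $\eta_j=\tilde\eta_j$, in every column. Each output error is then at most $\epsilon/2+\sigma^2\le\epsilon$. State entries lie in $[-2,2]\cap2^{-b}h\mathbb Z$, and all other numbers are bounded by $3\sqrt n\Lambda$.

*(c)* By part 3 of Lemma 3.3, term $i$ of (9) is bounded by the constant
$$
c_i=\sigma^2\big(\|y_i\|^2-\|y_{i-1}\|^2\big)^{1/2},\qquad\text{and}\qquad \sum_i c_i^2\le\sigma^4 .
$$
The Azuma–Hoeffding inequality improves the tail bound to $2\exp(-\epsilon^2/(8\sigma^4))$. For round-to-nearest, Cauchy–Schwarz bounds (9) by $\sigma^2\sqrt L$. Since $\sigma^2=n^{O(1)}2^{-t}$, the last two paragraphs of the proof of (b) apply with the stated values of $t$. ∎

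For $L/\delta\le2^{\operatorname{poly}(n)}$, the first term in (b) is absorbed by the last. The whole layer then needs $O(b+\log(n/\epsilon))$ bits. Apart from the input precision, this is the order that [5] obtains for a single inversion.

## 4 Lower bounds on the precision

A *streaming algorithm with $m$ bits* reads the input in segments of a fixed length, at most $n^2$, and retains $m$ bits between segments. The outputs for a segment and the new memory may be arbitrary functions of the segment, its position and the old memory. A randomized algorithm may also use unlimited random bits.

SCW with batches of $n$ chunks is such an algorithm, with $m=n^2(t+b+3)$. The model also allows compensated summation, error feedback and adaptive number formats, as long as whatever they retain is counted in $m$.

**Theorem 4.1.** *Let $b\ge2$, and let $g$ be an integer with $\log n+6\le g\le n/2$. Consider a streaming algorithm with $m$ bits for plain admissible inputs of length $L$. Assume one of the following.*

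1. *It is deterministic, all its output errors are at most $1/8$, and $L\ge n^44^g$.*
2. *It is randomized, on each input all its output errors are at most $1/8$ with probability at least $2/3$, and $\log L\ge6n^54^g$.*

*Then*
$$
m\ge n\,(n-g-1)\,(g-\log n-5).
$$

*Proof.* The proof is deferred to Appendix B.2. ∎

The construction uses $g+1$ rows of the state as a counter. Each transfer into the counter has gain about $2^{-g}$, while the counter loses only about a $4^{-g}$ fraction of its content. The other rows hold data. An algorithm with too little memory must confuse two slightly different data matrices. Repeatedly transferring such differences amplifies them by a factor of about $2^g$.

**Corollary 4.1.** *Fix $b\ge2$, error $1/8$ and, for randomized algorithms, failure probability $1/3$. As $n\to\infty$, the least memory per state entry for plain admissible inputs is:*

- *$(\frac12+o(1))\log L$ bits for deterministic algorithms, if $\log L$ is both $\omega(\log n)$ and $o(n)$;*
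- *$(\frac12+o(1))\log\log L$ bits for randomized algorithms, if $\log\log L$ is both $\omega(\log n)$ and $o(n)$.*

*Proof.* Theorem 3.2(c) gives the upper bounds. For the lower bounds, take the largest $g$ allowed in Theorem 4.1. It equals $\frac12\log L-O(\log n)$ in the first case and $\frac12\log\log L-O(\log n)$ in the second. ∎

## 5 Conclusion

For delta-rule layers with quantized inputs and bounded states, the precision needed for a long context depends on whether rounding is random. In the ranges of Corollary 4.1 it grows like $\log L$ for deterministic algorithms and like $\log\log L$ for randomized ones. The chunkwise algorithm attains the smaller rate because its errors are unbiased and are confined to directions that the chunk contracts. The Bunch–Hopcroft recursion supplies an unbiased inverse, and packing reduces its amortized cost to fewer than three matrix products.

Three questions remain open. For general gates and learning rates, our bounds leave the coefficient of $\log\log L$ between $1/2$ and $1$. For diagonal gates, forming $A$ and $H$ still takes $O(\log n)$ products per chunk. Finally, the exponent $c$ would have to be made small and explicit before Theorem 3.2 could certify a 16-bit kernel.

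## Appendix A. Derivation of the chunkwise form

Write $S_0=S$ for the incoming state. Define $x_i^\top=v_i^\top-k_i^\top D_iS_{i-1}$ and $u_i=\beta_ix_i$. Then (1) reads $S_i=D_iS_{i-1}+k_iu_i^\top$, and hence
$$
S_i=D_{0,i}S+\sum_{j\le i}D_{j,i}k_ju_j^\top. \tag{10}
$$
Substituting this into the definition of $x_i$ gives
$$
x_i^\top+\sum_{j<i}A_{ij}x_j^\top=v_i^\top-k_i^\top D_{0,i}S,
$$
which is the first equation of (4). Multiplying (10) by $q_i^\top$ gives the second. The third is (10) for $i=n$, because $D_{0,n}=I-G$ and $D_{j,n}k_j=k_j-Gw_j$.

The bound on $A$ in (5) is immediate. Column $j$ of $A^{-1}$ is the sequence $(x_i)$ produced by a zero initial state and scalar values that equal $1$ at position $j$ and $0$ elsewhere. After step $j$ the state is $\beta_jk_j$, and later steps do not increase its norm. Thus $|x_i|\le1$ for all $i$.

## Appendix B. Deferred proofs

### B.1 Proof of Lemma 3.3

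Take $\Lambda\ge6n^4$. Let $v$ be the relevant column of $V$. The exact computation forms
$$
r=v-\bar Ks,\qquad x=A^{-1}r,\qquad u=Bx,\qquad z=s+W^\top u,\qquad s'=s+K^\top u-Gz .
$$
The algorithm forms $\hat r$ and then
$$
\hat x=\hat X\hat r,\qquad \hat u=\mathrm{sr}(B\hat x),\qquad \hat z=s+\mathrm{sr}(W)^\top\hat u,\qquad \hat s'=s+K^\top\hat u-\mathrm{sr}(G\hat z).
$$

*Part 1.* The matrices $K,\bar K,\bar Q,W,H,B,G$ and $A^{-1}$ have norm at most $n$. Their computed versions differ from them by at most $6n^5h$ in norm, by Lemma 3.2 and the entrywise rounding bounds. Rounding a vector changes it by at most $\sqrt n\,h$.

Each vector above, and the output column, results from $s$ and $v$ by a bounded number of additions, roundings and multiplications by these matrices. Each therefore has norm at most $n^{O(1)}\mu$ and error at most $n^{O(1)}h\mu$. The numbers formed in lines 1 and 2 are bounded by $n^{O(1)}$, since $\|\hat X\|\le2n$.

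*Part 2.* In each of the products $\mathrm{sr}(\bar K)\,\mathrm{sr}(s)$, $\hat X\hat r$ and $\mathrm{sr}(W)^\top\hat u$, the two factors are independent. By (2) and Lemma 3.2, the vectors $\hat r,\hat x,\hat u,\hat z,\hat s'$ are in turn unbiased. Hence $\mathbb E\xi=0$.

Put $\rho=\hat u-B\hat x$ and $\rho'=\mathrm{sr}(G\hat z)-G\hat z$. Then
$$
\xi=K^\top B(\hat x-x)+K^\top\rho-G(\hat z-z)-\rho'. \tag{11}
$$
Fix a vector $y$. Since $B^2\preceq B$ and $G^2\preceq G$, Cauchy–Schwarz gives
$$
\big(y^\top K^\top B(\hat x-x)\big)^2\le\|\hat x-x\|^2\,y^\top K^\top BKy,\qquad
\big(y^\top G(\hat z-z)\big)^2\le\|\hat z-z\|^2\,y^\top Gy .
$$

Given $\hat x$, the entries of $\rho$ are independent and centred. By (2), their variances are at most $h\beta_i|\hat x_i|$. The same reasoning applies to $\rho'$ given $\hat z$. Therefore
$$
\mathbb E(y^\top K^\top\rho)^2\le h\,\mathbb E\|\hat x\|_\infty\; y^\top K^\top BKy,\qquad
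\mathbb E(y^\top\rho')^2\le h\,\mathbb E\|\hat z\|_\infty\; y^\top Gy .
$$

The square of a sum of four terms is at most four times the sum of their squares. With part 1, (11) thus gives
$$
\mathbb E(y^\top\xi)^2\le n^{O(1)}h\mu^2\;y^\top(K^\top BK+G)y .
$$
Now apply (6).

*Part 3.* For plain inputs $G=0$, so $\xi=K^\top(\hat u-u)$. Also $I\preceq2B$. By (6),
$$
(y^\top\xi)^2\le\|\hat u-u\|^2\,\|Ky\|^2\le8n^2\|\hat u-u\|^2\;y^\top(I-PP^\top)y .
$$
We showed in part 1 that $\|\hat u-u\|\le n^{O(1)}h\mu$.

Parts 1 and 3 use only that rounding fixes zero and errs by at most $h$. Taking $\Lambda$ larger than all the powers of $n$ above completes the proof. ∎

### B.2 Proof of Theorem 4.1

The hypotheses imply $n\ge32$ and $g\ge11$. Put $f=g-\log n-5\ge1$, and suppose that $m<n(n-g-1)f$.

Index the rows of the state from $0$, and write $e_i$ for the standard basis vectors. We call rows $0,\dots,g$ the *chain* and the other $n-g-1$ rows the *registers*. Every query is $e_0$, so the output is row $0$. Unless stated otherwise, a token has $\beta=1$ and value zero. A token with key zero leaves the state unchanged, and we use such tokens as padding.

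**Step 1: loading a register.** Let $z$ be a row vector whose entries are multiples of $2^{-f-1}$ in $(-1,1)$. The operation $\mathrm{Load}(r,z)$ first erases register $r$ with the key $e_r$. It then applies $f+1$ tokens with key $e_r$ and $\beta=1/2$.

Each of these tokens replaces the row by its average with the value. As values we supply the binary digits of $|z|$, least significant first, with the signs of $z$. The values lie in $\{-1,0,1\}^n$, the row stays in $[-1,1]^n$, and it ends equal to $z$.

**Step 2: the chain.** In $\mathbb R^{g+1}$, put
$$
\ell=(1,2^{-1},\dots,2^{-g})^\top,\qquad a_i=\tfrac14e_{i-1}-\tfrac12e_i\quad(1\le i\le g).
$$
Then $1\le\|\ell\|^2\le4/3$ and $a_i^\top\ell=0$. A *sweep* consists of $g$ tokens with the keys $a_1,\dots,a_g$. It fixes $\ell$ and preserves $\ell^\perp$.

The matrix with rows $a_i^\top$ is $\frac14[\,I\ \ 0\,]-\frac12[\,0\ \ I\,]$. Its $g$ singular values are at least $1/4$, and its kernel is spanned by $\ell$. By Lemma 2.1, a sweep multiplies squared norms in $\ell^\perp$ by at most $1-1/(16g^2)$. Hence $32g^3$ sweeps multiply norms in $\ell^\perp$ by at most $\exp(-g)\le2^{-g-1}$.

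For one column of the state, let $x$ be its chain part. Put $\phi=\ell^\top x$, and let $x^\perp$ be the component of $x$ orthogonal to $\ell$. Call the column *settled* if $|\phi|\le1/2$ and $\|x^\perp\|\le2^{-g-1}$. A settled column has $\|x\|\le3/4$ and $|x_g|\le2^{-g}$.

**Step 3: transferring a register.** The operation $\mathrm{Transfer}(r)$ applies the key $\frac12(e_g-e_r)$ and then $32g^3$ sweeps. Consider a settled column whose entry in register $r$ is $w\in[-1,1]$. The first token maps
$$
(x_g,w)\ \longmapsto\ \big(\tfrac34x_g+\tfrac14w,\ \tfrac14x_g+\tfrac34w\big).
$$
Afterwards $\|x\|\le1$, and the sweeps do not increase this norm. So all entries remain in $[-1,1]$. At the end, $\|x^\perp\|\le2^{-g-1}$ and
$$
\big|\phi_{\rm new}-\phi_{\rm old}-2^{-g-2}w\big|\le4^{-g-1}. \tag{12}
$$

**Step 4: inputs that a deterministic algorithm cannot distinguish.** Let $\mathcal Z$ be the set of $(n-g-1)\times n$ matrices whose entries are multiples of $2^{-f}$ in $[0,1)$. By assumption $|\mathcal Z|>2^m$. We construct $T=4^{g-2}$ stages in order.

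Stage $j$ loads a matrix from $\mathcal Z$ into the registers and pads to the next segment boundary. By the pigeonhole principle, two distinct matrices $Z_j,Z_j'$ lead to the same memory at that boundary. Choose a position $(r_j,p_j)$ where they differ, and let $z_j,z_j'$ be their rows for register $r_j$. Complete the stage with
$$
\mathrm{Transfer}(r_j),\qquad \mathrm{Load}\big(r_j,-\tfrac12(z_j+z_j')\big),\qquad \mathrm{Transfer}(r_j).
$$

These tokens are the same whichever of the two matrices was loaded. Hence all later memories and outputs are independent of that choice. In particular, the pair chosen at the next stage works for every sequence of earlier choices.

A stage has at most $n^2$ tokens of initial loading, $n^2$ of padding and $n$ of further loading. Its two transfers have $2+64g^4$ tokens. Since $g\le n/2$, the total is at most $5n^4$. All stages together have at most $\frac5{16}n^44^g$ tokens.

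**Step 5: the exact outputs separate.** Some column $p$ equals $p_j$ for at least $T/n$ stages. Exchange the names $Z_j,Z_j'$ where necessary, so that $z_j\ge z_j'$ in column $p$ for every $j$. Define the row vectors
$$
\Phi_j=2^{-g-3}\sum_{i\le j}(z_i-z_i').
$$
Entry $p$ of $\Phi_T$ is at least $2^{-g-3}\,2^{-f}\,T/n=1/4$. Let $J$ be the first index with $\|\Phi_J\|_\infty\ge1/4$.

Consider two inputs that stop after stage $J$. The first always loads $Z_j$, and the second always loads $Z_j'$. As long as the columns are settled before each transfer, (12) describes the row vector of the quantities $\phi$ after stage $j$. It equals $\Phi_j$ for the first input and $-\Phi_j$ for the second, up to an entrywise error of
$$
2T\cdot4^{-g-1}=\tfrac1{32}.
$$
After every transfer in stages $1,\dots,J$, we therefore have $|\phi|\le\frac14+2^{-g-1}+\frac1{32}<\frac12$. By induction the columns are indeed settled before each transfer. Both inputs are thus plain and admissible with $b=2$.

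At the end, the two values of $\phi$ in some column differ by at least $\frac12-\frac1{16}=\frac7{16}$. The exact output in that column is $x_0=\phi/\|\ell\|^2+x_0^\perp$. The two exact outputs differ by at least
$$
\tfrac34\cdot\tfrac7{16}-2^{-g}>\tfrac14 .
$$
Pad both inputs to length $L$. At the end of stage $J$ the algorithm returns the same output on both, so one of its errors exceeds $1/8$. This proves case 1.

**Step 6: randomized algorithms.** We reduce to the deterministic case on a much shorter input. Nelson and Yu [12] use a reduction of this kind for approximate counting.

Put $L_0=n^44^g$, and let $L_1$ be the largest multiple of the segment length that does not exceed $L_0$. Consider tokens with query $e_0$, a key in $(\frac14\mathbb Z)^n$ of norm at most one, a value in $\{-1,0,1\}^n$, and $\beta\in\{\frac12,1\}$. There are at most $2\cdot27^n\le2^{5n}$ of them. Let $\mathcal F$ be the set of plain admissible inputs of length $L_1$ that consist of such tokens and end in the zero state. Then $|\mathcal F|\le2^{5nL_0}$.

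The two inputs of Step 5 extend to members of $\mathcal F$: erase the $n$ rows and then pad. Hence every deterministic algorithm with $m$ bits fails on some member of $\mathcal F$. This holds from any initial memory and any initial segment boundary.

In case 2 we have $L\ge2^{6nL_0}\ge L_1|\mathcal F|$. Concatenate $|\mathcal F|$ independent uniform members of $\mathcal F$ and pad to length $L$. The result is plain and admissible.

Fix the random bits of the algorithm. Conditionally on the earlier members, it fails on the next one with probability at least $1/|\mathcal F|$. Its probability of succeeding throughout is at most
$$
(1-1/|\mathcal F|)^{|\mathcal F|}<\tfrac12 .
$$
The same bound holds after averaging over the random bits. Some fixed input therefore has success probability below $2/3$, which is a contradiction. ∎
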